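\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}
\title{Efficient estimation for planar random flights observed at arbitrary discrete times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A planar random flight is observed at times $0=t_0<\dots<t_n$, and the rate $\lambda$ of its changes of direction is unknown. We derive the exact likelihood of these non-Markovian data. We prove that the maximum likelihood estimator is consistent, asymptotically normal with convergence of all moments, and asymptotically efficient. The only condition is $\sum_i\min(t_i-t_{i-1},1)\to\infty$, and without it no consistent estimator exists. The gaps may be irregular, and may shrink, stay fixed or grow at any rate.

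We also find the limit law of De Gregorio's pseudo-maximum likelihood estimator under the true model. Its efficiency is always at least $1/2$. For equidistant times it is efficient if and only if the steps have no accumulation point in $(0,\infty)$, and we compute the leading term of its loss for small and for large steps.
\end{abstract}

\section{Introduction}

Random motions with finite velocity replace diffusions when the persistence of a moving object is visible at the scale of observation. Their prototype is the telegraph process of Goldstein (1951) and Kac (1974). Its planar counterpart is the random flight
\begin{equation}
(X(t),Y(t))=c\int_0^tA(s)\,ds .
\end{equation}
The direction $A(s)$ is uniform on the unit circle at time zero. It is drawn again, uniformly and independently, at the events of a Poisson process $N(t)$ with rate $\lambda>0$.

The law of the position is given in Stadje (1987) and Kolesnik and Orsingher (2005). In the theory of radiative transfer, Paasschens (1997) includes the final direction, and Rossetto (2016, 2021) treats both end directions and the Lorentz covariance of the resulting formulas.

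Estimation of $\lambda$ from discrete data was first studied for the telegraph process. De Gregorio and Iacus (2006) use a pseudo-likelihood, and Iacus and Yoshida (2006) obtain an efficient estimator when the step tends to zero. For planar motions, Harrison and Baker (2018) and Blackwell (2025) develop computational Bayesian methods. Cheng (2026) proves local asymptotic normality (LAN) for hidden switching diffusions, among them a noisy run-and-tumble motion, again for a vanishing step. Duval and Hoffmann (2011) cover small, fixed and large steps for a compound Poisson process, whose increments are independent. The likelihood theory of Bickel, Ritov and Ryd\'en (1998) and Douc, Moulines and Ryd\'en (2004) concerns a fixed hidden Markov model with transition densities. Here the kernels have singular parts and vary with the grid.

The closest work is De Gregorio (2007), who treats the increments of the flight as if they were independent and maximizes the resulting pseudo-likelihood. He obtains efficient estimation for a vanishing step. His main result, Theorem 4.3, concerns a fixed step $\Delta$ and a bounded parameter interval. It gives consistency, asymptotic normality and convergence of moments, and hence efficiency, under two hypotheses: the increments are independent, and every sampling interval contains a change of direction with probability one. The flight satisfies neither, and the theorem is accordingly stated for an auxiliary model.

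Our purpose is to prove all these conclusions for the flight itself. The grid $0=t_0<\dots<t_n$ is deterministic and may depend on $n$ in any way. With $\Delta_i=t_i-t_{i-1}$, we assume only that
\begin{equation}\label{cond}
\sum_{i=1}^n\min(\Delta_i,1)\longrightarrow\infty .
\end{equation}
We obtain the following results.

1) Under \eqref{cond} the true experiment is LAN. The exact maximum likelihood estimator over $(0,\infty)$ is consistent, asymptotically normal with convergence of moments, and efficient. Condition \eqref{cond} is necessary even for consistency (Theorem \ref{main}).

2) For every grid, Fisher's information $I_n(\lambda)$ satisfies
\[
H_n(\lambda)\le\lambda^2I_n(\lambda)\le2H_n(\lambda),\qquad H_n(\lambda)=\sum_{i=1}^n(1-e^{-\lambda\Delta_i}).
\]
The pseudo-maximum likelihood estimator has asymptotic variance $\lambda^2/H_n(\lambda)$ (Theorems \ref{fisher} and \ref{main}).

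3) For no fixed step is the pseudo-maximum likelihood estimator efficient in the true model. With $x=\lambda\Delta$, its loss of efficiency is equivalent to $x/2$ as $x\to0$ and to $1/(8x^4)$ as $x\to\infty$ (Theorems \ref{rate} and \ref{eff}).

Two ideas make the argument uniform in the grid. First, we add one latent variable to each interval, in such a way that the completed data are as informative as the first \emph{two} Poisson events of that interval, however long it is. Second, we show that revealing the directions at the ends of a block of intervals adds a bounded amount of information. This step combines the splitting device of Nummelin (1978) with an exchange of two copies, as in the disagreement percolation of van den Berg (1993). The passage of LAN to a coarser experiment is in the spirit of Le Cam and Yang (1988). The study of the estimator through the likelihood ratio follows the scheme of Ibragimov and Has'minskii (1981).

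Section 2 gives the law of the flight over one interval, and Section 3 the exact likelihood. Section 4 contains the asymptotic theory and the main theorem. Section 5 compares the two estimators for equidistant times.

\section{Planar random flights: displacement and end directions}

The speed is known, and we choose the unit of length so that $c=1$. We identify the plane with $\mathbb C$, write $\langle z,w\rangle=\mathrm{Re}(z\bar w)$, and denote by $\mu$ the uniform law on the unit circle. The letters $C,\kappa$ stand for positive absolute constants, which may change from line to line.

Fix $t>0$. Let $N=N(t)$, $D=(X(t),Y(t))$, $\alpha=A(0)$, $\beta=A(t)$, and
\[
\tau=\sqrt{t^2-|D|^2},\qquad p=\frac{D}{t+\tau},\qquad\text{so that}\quad |p|^2=\frac{t-\tau}{t+\tau}.
\]
Almost surely $\tau=0$ if and only if $N=0$, and in that case $\alpha=\beta=D/t$. If $N\ge2$, let $s$ be the last Poisson time before $t$ and put
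\[
V=\frac{\sqrt{s^2-X^2(s)-Y^2(s)}}{\tau}.
\]
If $N\le1$, put $V=0$. For $\tau>0$ and $|e|=1$ we define
\[
\Pi_p(e)=\frac{1-|p|^2}{|e-p|^2}=\frac{\tau}{t-\langle D,e\rangle},\qquad
m_p(e)=\frac{e-p}{1-\bar pe},\qquad \omega=\frac{m_p(\beta)}{m_p(\alpha)}.
\]
The M\"obius map $m_p$ sends the probability measure $\Pi_p\,d\mu$ to $\mu$, and
\begin{equation}\label{mob}
|1-\omega|^2=\Pi_p(\alpha)\Pi_p(\beta)|\alpha-\beta|^2 .
\end{equation}
Finally, for $0<v<1$ let
\begin{equation}\label{kv}
k_v(\omega)=\frac{v}{1-(1-v^2)|1-\omega|^2/4}.
\end{equation}
This is the Poisson kernel with pole $-(1-v)/(1+v)$. Thus $\int k_v\,d\mu=1$, and clearly $k_v\ge v$.

Part i) of the next theorem is classical, and for the law of $(D,\alpha,\beta)$ see Rossetto (2016, 2021). What we need is the joint law with $V$, because $\lambda$ is absent from part iii).

\begin{theorem}\label{law}
On the event $\{\tau>0\}$ the following hold.
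\begin{itemize}
\item[i)] $D$ has density $f_\lambda=\lambda e^{-\lambda(t-\tau)}/(2\pi\tau)$ in the disc of radius $t$.
\item[ii)] Given $D$, the law of $V$ on $[0,1)$ is $e^{-\lambda\tau}\delta_0(dv)+\lambda\tau e^{-\lambda\tau(1-v)}dv$.
\item[iii)] Given $D$ and $V=v>0$, the pair $(\alpha,\beta)$ has density $\Pi_p(\alpha)\Pi_p(\beta)k_v(\omega)$ with respect to $\mu\otimes\mu$. Given $D$ and $V=0$, the direction $\alpha$ has density $\Pi_p$, and $\omega=-1$.
\item[iv)] Given $(D,V,\alpha,\beta)$ with $V>0$, the variable $N-2$ is Poisson with mean $\lambda\tau V$.
\end{itemize}
\end{theorem}

\begin{proof}
Give $j$ steps, of lengths $r_l>0$ and directions $e_l$, the measure $\prod_{l\le j}dr_l\,\mu(de_l)$. Put $t=\sum r_l$, $z=\sum r_le_l$, $\tau^2=t^2-|z|^2$, $\alpha=e_1$ and $a=t-\langle z,\alpha\rangle$. We claim that for $j\ge2$ the density of $(t,z,\alpha)$ on the cone $|z|<t$ is
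\begin{equation}\label{gj}
g_j=\frac{\tau^{j-2}}{2\pi(j-2)!\,a}.
\end{equation}
Removing a step $r(1,\alpha)$ from $(t,z)$ changes $\tau^2$ into $\tau^2-2ra$. For $j=2$ this forces $r_1=\tau^2/(2a)$. Hence, for fixed $\alpha$, the map $(r_1,r_2,\arg e_2)\mapsto(t,z)$ is a bijection from $\{e_2\neq\alpha\}$ onto the cone. Its Jacobian is $r_2(1-\langle\alpha,e_2\rangle)=a$, which gives $g_2$.

If \eqref{gj} holds for $j$, then $(t,z)$ has density $\tau^{j-3}/(2\pi(j-2)!)$, because $\int a^{-1}\mu(d\alpha)=1/\tau$. Therefore
\[
g_{j+1}=\int_0^{\tau^2/(2a)}\frac{(\tau^2-2ra)^{(j-3)/2}}{2\pi(j-2)!}\,dr=\frac{\tau^{j-1}}{2\pi(j-1)!\,a},
\]
and the claim follows.

On $\{N=j\}$, the law of the flight is $\lambda^je^{-\lambda t}$ times the section, at total length $t$, of the above measure with $j+1$ steps. Formulas for these sections hold for almost every $t$, and then for every $t$ by scaling.

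Let $j\ge2$, $b=t-\langle z,\beta\rangle$, and remove the last step $r(1,\beta)$. Then $\tau^2v^2=\tau^2-2rb$, where $v$ is the value of $V$, so $|dr|=\tau^2v\,dv/b$. By \eqref{mob}, the quantity $a$ becomes
\[
a-r(1-\langle\alpha,\beta\rangle)=a\left(1-(1-v^2)|1-\omega|^2/4\right).
\]
Apply \eqref{gj} to the first $j$ steps. The density of $(D,V,\alpha,\beta)$ on $\{N=j\}$ is then
\begin{equation}\label{dj}
\frac{\lambda^2e^{-\lambda t}}{2\pi}\,\frac{(\lambda\tau v)^{j-2}}{(j-2)!}\,\Pi_p(\alpha)\Pi_p(\beta)k_v(\omega).
\end{equation}
The sum over $j\ge2$ equals $f_\lambda\cdot\lambda\tau e^{-\lambda\tau(1-v)}\cdot\Pi_p(\alpha)\Pi_p(\beta)k_v(\omega)$.

On $\{N=1\}$ the density of $(D,\alpha)$ is $\lambda e^{-\lambda t}g_2=f_\lambda e^{-\lambda\tau}\Pi_p(\alpha)$. With $d=1-\langle\alpha,\beta\rangle$ we have $\tau^2=2r_1r_2d$, $a=r_2d$ and $b=r_1d$. So \eqref{mob} gives $|1-\omega|^2=4$, that is, $\omega=-1$. All four statements follow.
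\end{proof}

{\bf Remark 2.1} Let $\mathcal E$ be an independent exponential variable with rate $\lambda$. In polar coordinates, i) says that $t-\tau$ has the law of $\min(\mathcal E,t)$. By ii), given $D$, the variable $\tau(1-V)$ has the law of $\min(\mathcal E,\tau)$. Hence $t-\tau V$ is distributed as the second event of a Poisson process, censored at $t$.\medskip

We call a functional of the directions on a time interval \emph{invariant} if it does not change when all these directions are rotated by the same angle.

\begin{lemma}\label{indep}
Let $0=s_0<\dots<s_q$. The rotated paths $\{A(s)/A(s_{j-1}),\,s_{j-1}\le s\le s_j\}$, $j=1,\dots,q$, and $A(0)$ are mutually independent. In particular, invariant functionals of non-overlapping intervals are independent.
\end{lemma}

\begin{proof}
The ratios of successive directions are independent and uniform. Thus $A(s)/A(0)$ is a compound Poisson process on the circle group, independent of $A(0)$, and it has independent increments.
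\end{proof}

The corresponding fact for the absolute increments of the telegraph process is used by Iacus and Yoshida (2006).

\section{Exact likelihood for planar random flights}

Let $N_i,D_i,\tau_i,p_i,V_i,\omega_i$ be the variables of Section 2 for the interval $[t_{i-1},t_i]$, and let $A_i=A(t_i)$. We use three $\sigma$-fields $\cR\subset\cO\subset\cF$:
\[
\cR=\sigma(\tau_i,\ i\le n),\qquad \cO=\sigma(D_i,\ i\le n),\qquad \cF=\sigma(A_0,D_i,V_i,A_i,\ i\le n).
\]
They describe the lengths of the increments, the observations, and the completed data. Put
\[
n^+=\sum_i\one_{\{\tau_i>0\}},\qquad W=\sum_i(\Delta_i-\tau_i),
\]
\[
K_i=\min(N_i,2)=\one_{\{\tau_i>0\}}+\one_{\{V_i>0\}},\qquad U_i=\Delta_i-\tau_iV_i .
\]
By Theorem \ref{law} and Lemma \ref{indep}, the densities of $\Pp_{\lambda e^h}$ with respect to $\Pp_\lambda$ on $\cR$, $\cF$ and $\cO$ are, respectively,
\begin{align}
Z^{\cR}(h)&=\exp\{hn^+-\lambda(e^h-1)W\},\label{ZR}\\
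Z^{\cF}(h)&=\prod_i\exp\{hK_i-\lambda(e^h-1)U_i\},\label{ZF}\\
Z(h)&=\E_\lambda[Z^{\cF}(h)\,|\,\cO].\label{Z}
\end{align}

The pseudo-likelihood of De Gregorio (2007) is proportional to $\lambda^{n^+}e^{-\lambda W}$. By \eqref{ZR}, it is the true likelihood of the lengths. Its maximizer is
\begin{equation}
\hat\lambda_n=n^+/W .
\end{equation}

We now compute the contribution of the angles. For $\tau_i>0$ let $\iota_i(\alpha)=m_{p_i}^{-1}(-m_{p_i}(\alpha))$, and define the kernel
\[
Q_i(\alpha,d\beta)=\Pi_{p_i}(\alpha)\left[e^{-\lambda\tau_i}\delta_{\iota_i(\alpha)}(d\beta)+q_{\lambda\tau_i}\!\left(\frac{m_{p_i}(\beta)}{m_{p_i}(\alpha)}\right)\Pi_{p_i}(\beta)\mu(d\beta)\right],
\]
where $q_y=\int_0^1ye^{-y(1-v)}k_v\,dv$.

A \emph{run} is a maximal set $\varrho=\{j+1,\dots,l\}$ of consecutive indices with $\tau_i>0$. If $j\ge1$, then $A_j=D_j/\Delta_j$ is observed. If $l<n$, then $A_l=D_{l+1}/\Delta_{l+1}$ is observed. Let $\iota_\varrho=\iota_l\circ\dots\circ\iota_{j+1}$, and consider the measure
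\[
\nu_\varrho=\delta_{A_j}Q_{j+1}\cdots Q_l\quad(j\ge1),\qquad \nu_\varrho=\mu Q_1\cdots Q_l\quad(j=0).
\]
We define $\Phi_\varrho(\lambda)$ as
\begin{itemize}
\item the total mass of $\nu_\varrho$, if $l=n$;
\item the mass $\nu_\varrho(\{A_l\})$, if $l<n$, $j\ge1$ and $A_l=\iota_\varrho(A_j)$;
\item the density at $A_l$ of the absolutely continuous part of $\nu_\varrho$, obtained by expanding the product of kernels, in the remaining cases.
\end{itemize}

\begin{theorem}\label{lik}
Up to a factor free of $\lambda$, the likelihood of the observations is
\begin{equation}\label{L}
L_n(\lambda)=\lambda^{n^+}e^{-\lambda W}\prod_{\varrho}\Phi_\varrho(\lambda).
\end{equation}
Moreover, almost surely, a run $\varrho=\{j+1,\dots,l\}$ has $N_i=1$ for all $i\in\varrho$ if and only if $A_l=\iota_\varrho(A_j)$.
\end{theorem}

\begin{proof}
The sequence $(D_i,A_i)$ is a Markov chain. Given $A_{i-1}=\alpha$, it moves to $(\Delta_i\alpha,\alpha)$ with probability $e^{-\lambda\Delta_i}$. By Theorem \ref{law}, the rest of its transition law is $f_\lambda(z)\,dz\,Q_i(\alpha,d\beta)$. The factors $e^{-\lambda\Delta_i}$ and $f_\lambda$ produce $\lambda^{n^+}e^{-\lambda W}$. Integration over the unobserved directions produces the measures $\nu_\varrho$.

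In the expansion of $\delta_\alpha Q_{j+1}\cdots Q_l$, the term containing only Dirac masses corresponds to $N_{j+1}=\dots=N_l=1$, and it is carried by $\iota_\varrho(\alpha)$. Every other term is absolutely continuous, since the $\iota_i$ are diffeomorphisms. This proves the second statement. It also shows that $\nu_\varrho$ is dominated by $\mu+\delta_{\iota_\varrho(A_j)}$ if $j\ge1$, and by $\mu$ if $j=0$. These measures are free of $\lambda$, and \eqref{L} follows.
\end{proof}

The function $e^{\lambda t_n}L_n(\lambda)$ is a power series with nonnegative coefficients. It is almost surely finite at every integer, hence continuous. The function $Z$, computed with a regular conditional law, is positive and smooth, because $K_i$ and $U_i$ are bounded. So almost surely $L_n(\lambda e^h)/L_n(\lambda)=Z(h)$ for all $h$.

If $n^+\ge1$, then $\sum K_i\ge1$ and $\sum U_i\ge W>0$, so $Z(h)\to0$ as $h\to\pm\infty$. We can therefore define
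\begin{equation}
\lambda_n^*=\arg\max_{\lambda>0}L_n(\lambda),
\end{equation}
taking the smallest maximizer in case of ties. If $n^+=0$, then $L_n(\lambda)=e^{-\lambda t_n}$ and we put $\lambda_n^*=0$.

\section{Large sample properties for the maximum likelihood estimator}

We omit the index $\lambda$ from $\Pp$ and $\E$ when no confusion can arise. Write $x_i=\lambda\Delta_i$ and $w_i=1-e^{-x_i}$, so that $H_n=\sum w_i$. The score of the completed data for $\log\lambda$ is $S=\sum S_i$, where $S_i=K_i-\lambda U_i=S_i^{(1)}+S_i^{(2)}$ and
\[
S_i^{(1)}=\one_{\{\tau_i>0\}}-\lambda(\Delta_i-\tau_i),\qquad S_i^{(2)}=\one_{\{V_i>0\}}-\lambda\tau_i(1-V_i).
\]
We denote the two sums by $S^{(1)}$ and $S^{(2)}$. By \eqref{Z}, $Z'(0)=\E[S|\cO]$. Fisher's information is thus
\[
I_n(\lambda)=J_n(\lambda)/\lambda^2,\qquad J_n(\lambda)=\E\big(\E[S|\cO]^2\big).
\]

\begin{theorem}\label{fisher}
For every grid and every $\lambda>0$,
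\begin{equation}\label{JH}
J_n=H_n+\E\big(\E[S^{(2)}|\cO]^2\big)\le\sum_{i=1}^n\big(2-(2+x_i)e^{-x_i}\big)\le2H_n .
\end{equation}
\end{theorem}

\begin{proof}
The variable $\one_{\{\mathcal E<s\}}-\lambda\min(\mathcal E,s)$ is a compensated Poisson process at a stopping time. It has mean zero and variance $\Pp(\mathcal E<s)$. By Remark 2.1 and Lemma \ref{indep}, the $S_i^{(1)}$ are therefore independent and centered, with variances $w_i$. Given $\cR$, the $S_i^{(2)}$ are independent and centered, with
\begin{equation}\label{v2}
\Var(S_i^{(2)}|\cR)=\Pp(V_i>0|\cR)\le\one_{\{\tau_i>0\}}.
\end{equation}
Since $S^{(1)}$ is $\cR$-measurable, the equality in \eqref{JH} follows by orthogonality. Finally $J_n\le\E S^2=\sum\E K_i$, and $\E K_i=2-(2+x_i)e^{-x_i}\le2w_i$.
\end{proof}

A \emph{block} is a set $B=\{j+1,\dots,l\}$ of consecutive indices. We write $H_B$ and $S_B$ for the sums of $w_i$ and $S_i$ over $B$, and $Z_B(h)$ for the product \eqref{ZF} restricted to $B$.

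\begin{lemma}\label{mom}
For every block and every $|h|\le1/20$,
\[
\E S_B^4\le C(1+H_B)^2,\qquad \E Z_B(h)^2\le e^{Ch^2H_B},
\]
\[
\E(Z_B(h)-1-hS_B)^2\le Ch^4(1+H_B)^2e^{Ch^2H_B}.
\]
\end{lemma}

\begin{proof}
Let $G_i=K_i+\lambda U_i$. If $x_i\le1$, then $G_i\le3$ and $\E G_i=2\E K_i\le4w_i$. If $x_i>1$, then $w_i>1/2$, and $\lambda U_i$ is stochastically smaller than a sum of two independent standard exponential variables. In both cases
\begin{equation}\label{G}
\E(G_ie^{G_i/2})\le Cw_i .
\end{equation}
Hence $\E S_i^4\le Cw_i$, and the first bound follows by independence.

The variables $\eta_i=Z_{\{i\}}(h)-1$ are independent and centered. Taylor's formula gives $|\eta_i-hS_i|\le Ch^2(G_i+G_i^2)e^{G_i/10}$. By \eqref{G},
\[
\E\Big(\sum_{i\in B}\eta_i-hS_B\Big)^2\le Ch^4H_B,\qquad v:=\sum_{i\in B}\E\eta_i^2\le Ch^2H_B .
\]
The terms in the expansion of $Z_B=\prod(1+\eta_i)$ are orthogonal. So $\E Z_B^2\le e^v$ and $\E(Z_B-1-\sum\eta_i)^2\le e^v-1-v\le v^2e^v$. This gives the other two bounds.
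\end{proof}

For $B=\{j+1,\dots,l\}$ put $\cO_B=\sigma(D_i,\,i\in B)$, $\cG_B=\cO_B\vee\sigma(A_j,A_l)$, and
\[
M_B=\E[S_B|\cO_B],\qquad M_B^+=\E[S_B|\cG_B].
\]
The next lemma bounds the information added by the two end directions.

\begin{lemma}\label{ends}
For every grid, every $\lambda>0$ and every block, $\E(M_B^+-M_B)^2\le C$.
\end{lemma}

\begin{proof}
Since $A$ is stationary, we may take $B=\{1,\dots,n\}$.

\emph{Step 1: cuts.} Attach an independent uniform variable on $(0,1)$ to each index. Call $j$ a \emph{cut} if $\tau_j=0$, or if $V_j>0$ and its uniform variable is below $V_j/k_{V_j}(\omega_j)$. By Lemma \ref{indep} these events are independent. By Theorem \ref{law} iii), and since $\lambda\E U_j=\E K_j\le2$,
\begin{equation}\label{pcut}
\Pp(j\text{ is a cut})\ge\E V_j\ge1-\E U_j/\Delta_j\ge1-2/x_j .
\end{equation}
Given $D_j$ and the event that $j$ is a cut, the directions $A_{j-1}$ and $A_j$ are independent. Indeed, they are constant if $\tau_j=0$, and otherwise their density is $\Pi_{p_j}\otimes\Pi_{p_j}$.

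By the Markov property, given the $j$th interval, the paths of $A$ before $t_{j-1}$ and after $t_j$ are independent. Their laws depend only on $A_{j-1}$ and on $A_j$, respectively. Hence these two paths, with their uniform variables, are independent given $D_j$ and a cut at $j$. Conditioning each of them on its own increments preserves this independence. We conclude that, given $\cO$ and a cut at $j$, the two parts
\begin{equation}\label{LR}
(A_0,\dots,A_{j-1},\text{ cuts before }j),\qquad(A_j,\dots,A_n,\text{ cuts after }j)
\end{equation}
are independent.

\emph{Step 2: two copies.} Draw a second copy of the directions $A_0,\dots,A_n$ and of the cuts from their conditional law given $\cO$, conditionally independently of the first. We mark it with a prime. A \emph{common cut} is a cut of both copies. We claim that $m$ given indices contain no common cut with probability at most $Ce^{-\kappa m}$.

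Suppose first that at least $m/2$ of them have $x_j<8$. An index with $\tau_j=0$ is a common cut, because $\tau_j$ is observed. So the probability is at most $(1-e^{-8})^{m/2}$.

Otherwise at least $m/2$ of them have $x_j\ge8$. By \eqref{pcut}, each of these is a cut with probability at least $3/4$. If there is no common cut, one of the copies has cuts at no more than half of them. Each copy alone has the original law, so Hoeffding's inequality bounds the probability by $2e^{-m/16}$. The claim is proved.

Let $\Omega_i$ be the event that there is a common cut before $i$ and another after $i$. Then
\begin{equation}\label{bad}
\Pp(\Omega_i^c)\le Ce^{-\kappa\min(i-1,n-i)} .
\end{equation}

\emph{Step 3: exchange.} Let $F=M_B^+-M_B$ and $s_i=\E[S_i|A_{i-1},D_i,A_i]$. By the Markov property, $s_i$ is also the conditional mean of $S_i$ given all the $D_j$ and $A_j$. Since $\E[F|\cO]=0$,
\begin{equation}\label{F2}
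\E F^2=\E(FS)=\sum_i\E(Fs_i)=\frac12\sum_i\E\big[(F-F')(s_i-s_i')\big].
\end{equation}
Fix the set of common cuts, and suppose that it contains $j<i<l$. By \eqref{LR}, exchanging the right parts of the two copies at $j$ preserves their joint law on the event that $j$ is a common cut. It also preserves the set of common cuts. The same is true at $l$.

Performing both exchanges swaps $A_j,\dots,A_{l-1}$ with $A_j',\dots,A_{l-1}'$ and leaves the other directions in place. It therefore changes the sign of $s_i-s_i'$. It does not change $F-F'$, because $F$ depends only on the observations, $A_0$ and $A_n$. Thus $\Omega_i$ contributes zero to the $i$th term of \eqref{F2}. H\"older's inequality and \eqref{bad} give
\[
\|F\|_2^2\le2\|F\|_2\sum_i\|S_i\|_4\,\Pp(\Omega_i^c)^{1/4}\le C\|F\|_2 ,
\]
which proves the lemma.
\end{proof}

Consider a partition of $\{1,\dots,n\}$ into $q$ blocks, and let $\cG$ be generated by all the $\cG_B$. Equivalently, $\cG$ is generated by $A_0$ and, for each block, by its increments and final direction divided by its initial direction. These components are independent by Lemma \ref{indep}. Thus, for bounded invariant functionals $\phi_B$ of the blocks,
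\begin{equation}\label{fact}
\E\Big[\prod_B\phi_B\,\Big|\,\cG\Big]=\prod_B\E[\phi_B|\cG_B].
\end{equation}
The law of $A$ is rotation invariant, so $\E[\phi_B|\cG_B]$ and $\E[\phi_B|\cO_B]$ have invariant versions. In particular, the centered triples $(S_B,M_B,M_B^+)$ are independent, and $M^+:=\E[S|\cG]=\sum_BM_B^+$.

The sum $\sum_BM_B$ is $\cO$-measurable, and $\E[S|\cO]$ is the best $\cO$-measurable approximation of $M^+$ in $L^2$. Lemma \ref{ends} yields
\begin{equation}\label{sand}
\E(M^+-\E[S|\cO])^2\le\sum_B\E(M_B^+-M_B)^2\le Cq .
\end{equation}
Moreover $\E(S\sum_BM_B)=\E(\sum_BM_B)^2=\sum_B\E M_B^2$, and $J_n\le\E(M^+)^2$. Hence
\begin{equation}\label{add}
\sum_B\E M_B^2\le J_n\le\sum_B\E M_B^2+Cq .
\end{equation}

\begin{lemma}\label{lan}
Take any grids and any values $\lambda_n$ such that $H_n(\lambda_n)\to\infty$. Under $\Pp_{\lambda_n}$, the variable $\xi_n=\E[S|\cO]/\sqrt{J_n}$ converges in law to $N(0,1)$. For every bounded real sequence $u_n$,
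\begin{equation}\label{LAN}
\log Z(u_n/\sqrt{J_n})=u_n\xi_n-u_n^2/2+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $H=H_n$, $J=J_n$ and $h=u_n/\sqrt J$. Form blocks from left to right, closing each one as soon as $H_B\ge\sqrt H$. Since $w_i\le1$, we have $q\le\sqrt H+1$ and $\sum_B(1+H_B)^2\le CH^{3/2}$.

By \eqref{sand} and $J\ge H$, the difference $M^+/\sqrt J-\xi_n$ tends to zero in $L^2$. In particular $\sum_B\E(M_B^+)^2/J\to1$. By Lemma \ref{mom}, $\sum_B\E(M_B^+)^4/J^2\le CH^{-1/2}$. Lyapunov's theorem gives the limit law of $\xi_n$. The same bound shows that, in probability,
\[
\sum_B(M_B^+)^2/J\to1,\qquad\max_B|M_B^+|/\sqrt J\to0 .
\]

By \eqref{fact}, the likelihood ratio on $\cG$ is
\[
Z^+=\prod_B(1+hM_B^++R_B),\qquad R_B=\E[Z_B(h)-1-hS_B\,|\,\cG_B].
\]
The $R_B$ are independent and centered, and $\sum_B\E R_B^2=O(H^{-1/2})$ by Lemma \ref{mom}. So $\sum R_B$ and $\sum R_B^2$ tend to zero in probability. Expanding the logarithm to second order, we find that $Z^+-\zeta_n\to0$ in probability, where $\zeta_n=\exp(u_n\xi_n-u_n^2/2)$.

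Lemma \ref{mom} also shows that $Z^+$ is bounded in $L^2$. Hence $(Z^+-\zeta_n)\one_{\{|\xi_n|\le r\}}\to0$ in $L^1$ for every $r$. Now $\xi_n$ is $\cO$-measurable and $\E[Z^+|\cO]=Z(h)$. So the same convergence holds with $Z(h)$ in place of $Z^+$. Since $\xi_n$ is tight, \eqref{LAN} follows.
\end{proof}

The last ingredient is a deviation inequality for finite samples. It is what allows us to maximize over the whole half-line.

\begin{lemma}\label{tail}
Let $H=H_n(\lambda)\ge1$, and let $\bar\lambda$ be either $\lambda_n^*$ or $\hat\lambda_n$. For all $r>0$,
\begin{equation}\label{dev}
\Pp_\lambda\big(\sqrt H\,|\bar\lambda/\lambda-1|\ge r\big)\le Ce^{-\kappa r^2}+C(1+r)^{-\kappa\sqrt H}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for $a\ge-1$ and $a\ne0$,
\begin{equation}\label{dev2}
\Pp\big(a^{-1}\log(\bar\lambda/\lambda)\ge1\big)\le Ce^{-\kappa H\min(a^2,|a|)}.
\end{equation}
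We may assume that $|a|\sqrt H\ge1$. Put $g=1/\cosh(a/2)$ and $d=(1+e^a)/2$. Integration against the censored exponential law gives
\[
\E Z^{\cR}(a)^{1/2}=\prod_i\big(g+(1-g)e^{-dx_i}\big).
\]
The function $x\mapsto\log(g+(1-g)e^{-dx})$ is convex, decreasing and zero at the origin. It is therefore at most $-\chi(a)\min(x,1)$, where $\chi(a)=-\log(g+(1-g)e^{-d})$. Thus $\E Z^{\cR}(a)^{1/2}\le e^{-b}$ with $b=H\chi(a)$.

The function $\chi$ is continuous and positive away from zero. It is equivalent to $(1-e^{-1})a^2/8$ at zero and to $a/2$ at $+\infty$. Hence
\begin{equation}\label{b}
b\ge\kappa H\min(a^2,|a|)\ge\kappa|a|\sqrt H .
\end{equation}
By Markov's inequality, $Z^{\cR}(a)\le e^{-b}$ outside an event of probability at most $e^{-b/2}$. Since $\log Z^{\cR}$ is concave and vanishes at zero, we then have $Z^{\cR}(sa)\le e^{-bs}$ for all $s\ge1$. This proves \eqref{dev2} for $\hat\lambda_n$.

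For $\lambda_n^*$ write $Z=Z^{\cR}\Psi$, where $\Psi(h)=\E[Z^{\cF}(h)/Z^{\cR}(h)|\cO]$. The quotient $Z^{\cF}/Z^{\cR}$ is the conditional likelihood ratio given $\cR$. Therefore $\E\Psi(h)=1$. Also, by \eqref{v2} applied at the parameter $\lambda e^h$,
\[
\E\big[|\Psi'(h)|\,\big|\,\cR\big]\le\E_{\lambda e^h}\Big[\Big|\sum_i\big(\one_{\{V_i>0\}}-\lambda e^h\tau_i(1-V_i)\big)\Big|\ \Big|\ \cR\Big]\le\sqrt{n^+}.
\]
So $\E|\Psi'(h)|\le\sqrt H$ for every real $h$. On the event $\{Z^{\cR}(a)\le e^{-b}\}$,
\[
\sup_{s\ge1}Z(sa)\le e^{-b}\Psi(a)+|a|\int_1^\infty e^{-bs}|\Psi'(sa)|\,ds .
\]
By \eqref{b}, the right side has mean at most $e^{-b}(1+|a|\sqrt H/b)\le Ce^{-b}$. The event in \eqref{dev2} forces the left side to be at least $Z(0)=1$. Markov's inequality proves \eqref{dev2} for $\lambda_n^*$.

A lower deviation in \eqref{dev} is possible only for $r\le\sqrt H$, and then we take $a=-r/\sqrt H$. For an upper deviation we take $a=\log(1+r/\sqrt H)$. This gives $Ce^{-\kappa r^2}$ if $r\le\sqrt H$. If $r>\sqrt H$, it gives $C(1+r/\sqrt H)^{-\kappa H}$, which is at most $C(1+r)^{-\kappa\sqrt H}$ by Bernoulli's inequality.
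\end{proof}

We can now state the main result. All probabilities refer to the true law of the flight, and $\xi\sim N(0,1)$.

\begin{theorem}\label{main}
Assume \eqref{cond}, and let $\Theta$ be any compact subset of $(0,\infty)$. Uniformly in $\lambda\in\Theta$:
\begin{itemize}
\item[i)] $\lambda_n^*$ is consistent;
\item[ii)] $\sqrt{I_n(\lambda)}\,(\lambda_n^*-\lambda)\overset{d}{\to}N(0,1)$;
\item[iii)] $\E_\lambda|\sqrt{I_n(\lambda)}\,(\lambda_n^*-\lambda)|^\gamma\to\E|\xi|^\gamma$ for every $\gamma>0$.
\end{itemize}
Furthermore:
\begin{itemize}
\item[iv)] $\lambda_n^*$ is asymptotically efficient. For all $0<\delta<\lambda_0$, all $\gamma>0$ and all estimators $T_n$,
\begin{equation}\label{minimax}
\liminf_{n\to\infty}\sup_{|\lambda-\lambda_0|<\delta}\E_\lambda\big|\sqrt{I_n(\lambda)}\,(T_n-\lambda)\big|^\gamma\ge\E|\xi|^\gamma,
\end{equation}
and equality holds for $T_n=\lambda_n^*$.
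\item[v)] Statements i)--iii) hold for $\hat\lambda_n$, with $H_n(\lambda)/\lambda^2$ in place of $I_n(\lambda)$.
\end{itemize}
If \eqref{cond} fails, no sequence of estimators is consistent for all $\lambda>0$.
\end{theorem}

\begin{proof}
On $\Theta$, the ratio of $H_n(\lambda)$ to $\sum\min(\Delta_i,1)$ lies between two positive constants. To obtain uniformity it suffices to argue along an arbitrary sequence $\lambda_n\in\Theta$, and then $H_n(\lambda_n)\to\infty$.

Statement i) follows from Lemma \ref{tail}. For ii), let $J=J_n(\lambda_n)$, $h=u/\sqrt J$ and $Y_n(u)=Z(h)^{1/2}$. Theorem \ref{fisher} and the inequality $H_n(\lambda e^h)\le e^{|h|}H_n(\lambda)$ give
\begin{equation}\label{ratio}
\E Y_n'(u)^2=\frac{J_n(\lambda_ne^h)}{4J_n(\lambda_n)}\le\frac{e^{|h|}}2 .
\end{equation}
By the Cauchy--Schwarz inequality, the H\"older constant of order $1/2$ of $Y_n$ on $[-r,r]$ is therefore bounded in probability. Together with Lemma \ref{lan}, this shows that for every $r$
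\[
\sup_{|u|\le r}\left|Y_n(u)-e^{\xi_n^2/4}e^{-(u-\xi_n)^2/4}\right|\to0\quad\text{in probability}.
\]
The maximizer $u_n^*=\sqrt J\log(\lambda_n^*/\lambda_n)$ of $Y_n$ is tight by \eqref{dev2}. Hence $u_n^*-\xi_n\to0$ in probability, and
\[
\sqrt{I_n(\lambda_n)}\,(\lambda_n^*-\lambda_n)=\sqrt J\,(e^{u_n^*/\sqrt J}-1)=\xi_n+o_P(1).
\]
This proves ii). By \eqref{dev} and $J_n\le2H_n$, each moment of the normalized error is bounded for large $n$. Uniform integrability gives iii).

For iv) we use H\'ajek's minimax theorem (Ibragimov and Has'minskii (1981), Section II.12), in the following form. Suppose that for every $u$ the log-likelihood ratio of $\lambda_0+u\varphi_n$ to $\lambda_0$ is $u\xi_n-u^2/2+o_P(1)$, with $\xi_n\overset{d}{\to}N(0,1)$. Then all estimators satisfy
\[
\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{|\lambda-\lambda_0|\le r\varphi_n}\E_\lambda|(T_n-\lambda)/\varphi_n|^\gamma\ge\E|\xi|^\gamma .
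\]
Lemma \ref{lan} verifies the hypothesis with $\varphi_n=I_n(\lambda_0)^{-1/2}$. It remains to show that $I_n(\lambda_n)/I_n(\lambda_0)\to1$ whenever $|\lambda_n-\lambda_0|\le r\varphi_n$.

Put $\lambda_n'=\lambda_0+(r+1)\varphi_n$ and $h_n=\log(\lambda_n'/\lambda_n)$. By \eqref{ratio}, both $h_n^2J_n(\lambda_n)$ and $h_n^2J_n(\lambda_n')$ are bounded and bounded away from zero. The variables $Z^{1/2}$ are bounded in $L^2$. So by Lemma \ref{lan}, the Hellinger affinity of the laws of the observations at $\lambda_n$ and $\lambda_n'$ is $\exp(-h_n^2J_n(\lambda_n)/8)+o(1)$. By symmetry it is also $\exp(-h_n^2J_n(\lambda_n')/8)+o(1)$. Hence $J_n(\lambda_n)/J_n(\lambda_n')\to1$. The same holds with $\lambda_0$ in place of $\lambda_n$, and \eqref{minimax} follows. Equality for $\lambda_n^*$ is a consequence of iii).

For v) we write
\[
\sqrt{H_n}\left(\frac{\hat\lambda_n}{\lambda_n}-1\right)=\frac{S^{(1)}/\sqrt{H_n}}{(n^+-S^{(1)})/H_n}.
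\]
The denominator tends to one in probability, since $\E n^+=H_n$ and both $n^+$ and $S^{(1)}$ have variance at most $H_n$. By \eqref{G}, $\E(S_i^{(1)})^4\le Cw_i$, so Lyapunov's theorem applies to the numerator. Lemma \ref{tail} again gives the moments.

Finally, suppose that \eqref{cond} fails, and fix $\lambda$. Along a subsequence $H_n(\lambda)$ is bounded, and then so is $\E_\lambda Z(1/20)^2$ by Lemma \ref{mom}. By the Cauchy--Schwarz inequality, events whose probability tends to zero at $\lambda$ have the same property at $\lambda e^{1/20}$ along this subsequence. No estimator can be consistent at both points.
\end{proof}

{\bf Remark 4.1} Theorem 4.3 of De Gregorio (2007) is stated for $\widetilde\lambda_n=n/W$, which equals $\hat\lambda_n$ when every interval contains a change of direction. For a fixed step $\Delta$ and under the true law, the law of large numbers gives $\widetilde\lambda_n\to\lambda/(1-e^{-\lambda\Delta})$. So $n$ must be replaced by $n^+$, and the variance $\lambda^2/n$ becomes $\lambda^2/(n(1-e^{-\lambda\Delta}))$.\medskip

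{\bf Remark 4.2} Suppose that $c$ is unknown and $\sum_ie^{-\lambda\Delta_i}\to\infty$, as happens for bounded gaps. With probability tending to one, some interval contains no event, and then $\max_i|D_i|/\Delta_i=c$. Both estimators remain consistent and keep their limit laws when this maximum is used in place of $c$.

\section{Efficiency analysis for equidistant times}

Let $\Delta_i=\Delta$ for all $i$, and put $x=\lambda\Delta$. By scaling, $J_n$ depends only on $n$ and $x$. We have no closed form for the information per observation, but the next theorem bounds it everywhere and describes it at both ends of the scale.

\begin{theorem}\label{rate}
There is a function $\cJ$ such that $0\le n\cJ(x)-J_n\le C$ for all $n$ and all $x>0$. It satisfies
\begin{equation}\label{bounds}
1-e^{-x}+\frac{x^2}2e^{-3x}\le\cJ(x)\le2-(2+x)e^{-x},
\end{equation}
\begin{equation}\label{small}
\cJ(x)=x-\frac{x^3}6+O(x^4)\qquad(x\to0),
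\end{equation}
\begin{equation}\label{large}
\cJ(x)=1+\frac{1+o(1)}{8x^4}\qquad(x\to\infty).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{add}, $J_k+J_l\le J_{k+l}$ and $J_{qk}\le q(J_k+C)$. So $\cJ=\lim J_n/n=\sup J_n/n$ exists, and $J_k\le k\cJ\le J_k+C$. Below we write $y_i=\lambda\tau_i$. This variable has density $e^{-(x-y)}$ on $(0,x)$ and mass $e^{-x}$ at zero.

\emph{Proof of \eqref{bounds}.} The upper bound comes from Theorem \ref{fisher}. For the lower bound let $\psi_i=\E[S_i^{(2)}|\tau_i,\one_{\{V_i>0\}}]$. This is the score of a Bernoulli variable with parameter $e^{-y_i}$, and it is zero if $y_i=0$. Given $\cR$, the $\psi_i$ are independent and centered, with variances
\[
\frac{y_i^2e^{-y_i}}{1-e^{-y_i}}\ge y_ie^{-y_i}.
\]
The right side has mean $x^2e^{-x}/2$. By Theorem \ref{lik}, the sum $\Sigma=\sum_{i=2}^{n-1}\one_{\{\tau_{i-1}=\tau_{i+1}=0\}}\psi_i$ is $\cO$-measurable. Moreover $\E(S^{(2)}\Sigma)=\E\Sigma^2$. From \eqref{JH} and the Cauchy--Schwarz inequality,
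\[
J_n-H_n\ge\E\Sigma^2\ge(n-2)x^2e^{-3x}/2 .
\]

\emph{Proof of \eqref{small}.} The upper bound in \eqref{bounds} is $x-x^3/6+O(x^4)$. For the lower bound take a single block, so that $\cG=\cO\vee\sigma(A_0,A_n)$. By Theorem \ref{law} iv), $\E[N(t_n)-nx|\cF]=S$. Lemma \ref{ends} then gives
\[
J_n+C\ge\E(M^+)^2=nx-\E\,\Var(N(t_n)|\cG).
\]
Let $N_\varrho$ be the number of events in a run $\varrho$. By Theorem \ref{lik}, $\min(N_\varrho,|\varrho|+1)$ is $\cG$-measurable. Hence so is $N(t_n)-\sum_\varrho(N_\varrho-|\varrho|-1)_+$. The positions of the runs are $\cG$-measurable, and given these positions the $N_\varrho$ are independent. Therefore
\[
\E\,\Var(N(t_n)|\cG)\le\E\sum_\varrho(N_\varrho-|\varrho|-1)_+^2\le n\sum_{r\ge1}\sum_{j\ge2}(j-1)^2\frac{(rx)^{r+j}}{(r+j)!}.
\]
The term $r=1$, $j=2$ of the double sum is $x^3/6$. The others add up to $O(x^4)$, because $r^{r+j}/(r+j)!\le e^{r+j}$. Dividing by $n$ and letting $n\to\infty$ proves \eqref{small}.

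\emph{Proof of \eqref{large}.} Let $x$ be large, and put $\Gamma_i=\langle p_{i-1},p_{i+1}\rangle/x$. We first show that, for $B=\{1,2,3\}$,
\begin{equation}\label{triple}
\big\|\E[S_2^{(2)}|\cG_B]-\Gamma_2\big\|_2\le Cx^{-5/2}.
\end{equation}
Let $\Omega_0=\{y_i\ge x/2,\ V_i\ge1/2,\ i=1,2,3\}$. Its complement has probability at most $Ce^{-x/4}$. Since $\Gamma_2$ is $\cG_B$-measurable, it suffices to prove \eqref{triple} after adjoining $\Omega_0$ to $\cG_B$. The fourth moments of $S_2^{(2)}$ and $\Gamma_2$ are bounded, so $\Omega_0^c$ makes an exponentially small contribution.

From \eqref{kv}, $k_v(\omega)=1-(1-v)\mathrm{Re}\,\omega+O((1-v)^2)$ uniformly for $v\ge1/2$. Hence, uniformly in $\omega$,
\begin{align*}
\bar q_y(\omega)&:=\int_{1/2}^1ye^{-y(1-v)}k_v(\omega)\,dv=1+O(1/y),\\
\dot q_y(\omega)&:=\int_{1/2}^1(1-y(1-v))\,ye^{-y(1-v)}k_v(\omega)\,dv=\frac{\mathrm{Re}\,\omega}{y}+O(y^{-2}).
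\end{align*}
Also $\int\dot q_y\,d\mu=(y/2)e^{-y/2}$. By Theorem \ref{law}, on $\Omega_0$ the conditional mean equals
\begin{equation}\label{quot}
\frac{\iint\dot q_{y_2}(\omega_2)\,\phi_1\phi_3\,\nu(dA_1)\nu(dA_2)}{\iint\bar q_{y_2}(\omega_2)\,\phi_1\phi_3\,\nu(dA_1)\nu(dA_2)},
\end{equation}
where $d\nu=\Pi_{p_2}d\mu$, $\phi_1=\Pi_{p_1}(A_1)\bar q_{y_1}(\omega_1)$ and $\phi_3=\Pi_{p_3}(A_2)\bar q_{y_3}(\omega_3)$.

Let $\varepsilon=x^{-1/2}+\max_{i\le3}|p_i|$. On $\Omega_0$ we have $|p_i|^2=(x-y_i)/(x+y_i)\le1/3$. Consequently
\[
\phi_1=1+2\langle p_1,A_1\rangle+O(\varepsilon^2),\qquad\phi_3=1+2\langle p_3,A_2\rangle+O(\varepsilon^2),
\]
\[
\Pi_{p_2}=1+O(\varepsilon),\qquad x\,\dot q_{y_2}(\omega_2)=\langle A_1,A_2\rangle+O(\varepsilon).
\]
The denominator of \eqref{quot} is $1+O(\varepsilon)$, and it is bounded away from zero. In the numerator write $\phi_1\phi_3=(\phi_1-1)(\phi_3-1)+\phi_1+\phi_3-1$. Each of the last three terms is free of $A_1$ or of $A_2$. Integrating over that variable produces the exponentially small factor $\int\dot q_{y_2}d\mu$. The numerator is thus
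\[
\frac4x\iint\langle A_1,A_2\rangle\langle p_1,A_1\rangle\langle p_3,A_2\rangle\,\mu(dA_1)\mu(dA_2)+O(\varepsilon^3/x)=\Gamma_2+O(\varepsilon^3/x).
\]
As $|\Gamma_2|\le\varepsilon^2/x$, the quotient \eqref{quot} is also $\Gamma_2+O(\varepsilon^3/x)$. Finally $x|p_i|^2\le x-y_i$, which is stochastically smaller than a standard exponential variable. So $\|\varepsilon^3\|_2\le Cx^{-3/2}$, and \eqref{triple} is proved.

Now split the indices $2,\dots,n-1$ into their three classes modulo 3. Within one class the triples $\{i-1,i,i+1\}$ are disjoint, and we complete them to a partition into blocks. By \eqref{fact} and \eqref{triple}, the sum of $S_i^{(2)}-\Gamma_i$ over the class has a conditional mean given $\cG$ whose variance is at most $Cnx^{-5}$. Conditioning on $\cO$ does not increase this variance. By \eqref{JH} and the triangle inequality,
\[
\Big|\sqrt{J_n-H_n}-\Big(\Var\sum_{i=2}^{n-1}\Gamma_i\Big)^{1/2}\Big|\le C\sqrt n\,x^{-5/2}+2 .
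\]
The sequence $\Gamma_i$ is stationary, and it is 2-dependent by Lemma \ref{indep}. Dividing by $\sqrt n$ and letting $n\to\infty$, we obtain
\begin{equation}\label{sd}
\sqrt{\cJ(x)-1+e^{-x}}=\sqrt{\Var\,\Gamma_2+2\Cov(\Gamma_2,\Gamma_3)+2\Cov(\Gamma_2,\Gamma_4)}+O(x^{-5/2}).
\end{equation}

As $x\to\infty$, the independent variables $x|p_i|^2$ converge in law to exponential variables of mean $1/2$, and all their moments stay bounded. Define $\Omega_0$ and $\varepsilon$ as above, but for five intervals. By Theorem \ref{law}, given the lengths, the arguments of $p_1,\dots,p_5$ have on $\Omega_0$ the joint density $1+O(\varepsilon)$ with respect to the uniform law. Thus $(\sqrt x\,p_i)_{i\le5}$ converges in law, with all moments, to independent isotropic Gaussian vectors $z_i$ with $\E|z_i|^2=1/2$.

The variable $\langle z_1,z_3\rangle$ has variance $1/8$, and it is uncorrelated with $\langle z_2,z_4\rangle$ and $\langle z_3,z_5\rangle$. So the expression under the second root in \eqref{sd} is $(1+o(1))/(8x^4)$, and \eqref{large} follows.
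\end{proof}

By Theorem \ref{main}, the ratio of the mean square errors of $\lambda_n^*$ and $\hat\lambda_n$ is $H_n/J_n+o(1)$. We call $H_n/J_n$ the efficiency of $\hat\lambda_n$.

\begin{theorem}\label{eff}
Let $t_i=i\Delta_n$ with $n\min(\Delta_n,1)\to\infty$, and fix $\lambda>0$. The efficiency of $\hat\lambda_n$ is $\mathrm{eff}(\lambda\Delta_n)+o(1)$, where $\mathrm{eff}(x)=(1-e^{-x})/\cJ(x)$. We have $1/2<\mathrm{eff}(x)<1$ for all $x>0$, and
\[
1-\mathrm{eff}(x)\sim\frac x2\quad(x\to0),\qquad 1-\mathrm{eff}(x)\sim\frac1{8x^4}\quad(x\to\infty).
\]
The efficiency tends to one if and only if the sequence $\Delta_n$ has no accumulation point in $(0,\infty)$.
\end{theorem}

\begin{proof}
The first statement holds because $|J_n-n\cJ|\le C$ and $H_n\to\infty$. The bounds and the two equivalents follow from \eqref{bounds}--\eqref{large}. By \eqref{bounds}, the function $\mathrm{eff}$ is bounded away from one on compact subsets of $(0,\infty)$. It tends to one at both ends, and this gives the last statement.
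\end{proof}

{\bf Remark 5.1} Continuous observation gives the information $x$ about $\log\lambda$ in each interval. For small $x$, the lengths alone lose a fraction $x/2+O(x^2)$ of it. By \eqref{small}, the exact likelihood loses only the fraction $x^2/6+O(x^3)$.

\end{document}
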